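# The Type Theory of Non-Stationary Policies: Rare Events and a Linear Memory Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The method of types describes the rare events of a Markov decision process run under a stationary policy. We determine how far stationary policies reach. Consider an irreducible finite MDP and any policy that uses $o(n)$ memory states over $n$ steps, with arbitrary time dependence and randomization. We prove that a single stationary finite-state policy makes every event at least as rare, under every transition kernel, up to an arbitrarily small loss on the exponential scale. With a linear number of memory states this fails. Below the threshold we obtain a single-letter formula for optimal rare-event exponents, with finite-sample error bounds. As an application, we compute the optimal fixed-budget error exponent for identifying the best policy from data logged with sublinear memory. Unlimited memory improves this exponent by a factor of at most two, and linear memory can approach that factor.

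## 1 Introduction

Let $L_n$ be the empirical distribution, or *type*, of the first $n$ transitions of a Markov decision process (MDP). Under a stationary policy the trajectory is a homogeneous Markov chain. Banerjee, Chakrabarty, Bhattacharya, and Samanta [2026] use this to bound the probabilities of atypical types, and they name the non-stationary setting as a principal open direction.

Non-stationary policies raise a question that does not arise for a fixed chain: can a policy make bad events rarer by using a clock and a record of its past? To pose it, write the law of the type under a policy $\pi$ and a kernel $M$ as

$$\mathbb P^\pi_M(L_n=\nu)=T_n^\pi(\nu)\prod_e M_e^{\,n\nu_e},$$

where $e$ ranges over transitions. The factor $T_n^\pi(\nu)$ is the size of the type class as weighted by the policy. It does not depend on $M$, so it governs rare events under all kernels at once.

**Remark 1.1.** We measure a policy only by its number $K$ of memory states. The clock, the current state of the MDP, and fresh randomness are free. Non-stationary Markov policies are the case $K=1$.

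We show that nothing is gained between large constant memory and memory $o(n)$. Our contributions are the following.

1. **Reduction to stationary policies.** Every policy with sublinear memory is dominated by a stationary finite-state policy, simultaneously over events and kernels (Theorem 4.1). Linear memory breaks the reduction (Proposition 4.3).
2. **Exact exponents.** Throughout the sublinear range, optimal exponents are given by a single-letter formula, also for non-convex events (Theorem 4.4 and Corollary 4.5).
3. **Applications to offline RL and testing.** We find the optimal identification exponent for logging policies with sublinear memory, and the worst-case price of this restriction (Propositions 5.1 and 5.2). We also find the order of the optimal log-error when the test itself has $K$ states (Proposition 5.3).

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the main results with a proof sketch, and Section 5 gives the applications. Complete proofs are in the appendices.

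## 2 Background and Related Literature

Markov types were developed by Davisson, Longo, and Sgarro [1981] and Natarajan [1985]; see Csiszár [1998] for a survey. Limit theorems for non-stationary chains usually require regularity. Examples are convergent transition matrices [Dietz and Sethuraman, 2005], uniform ellipticity [Dolgopyat and Sarig, 2023], and return-time and mixing conditions [Su, Banerjee, and Klabjan, 2025]. We impose no such condition on the policy.

Stationary policies are known to suffice in irreducible MDPs for long-run frequencies [Derman, 1970] and for exponential moments of *linear* functions of the type [Howard and Matheson, 1972]. For controlled i.i.d. sampling, Shimkin [1993] bounds large deviations uniformly over policies and shows that stationary sampling is not always extremal.

The closest conceptual antecedent is due to Lehrer and Solan [2009]. In a repeated game with vector payoffs, a closed set can be approached by finite automata exactly when it contains a convex approachable set. Their result concerns average payoffs and fixed automata. Ours concerns exponentially small probabilities, allows a clock and growing memory, and locates the threshold at which convexity stops being necessary. Our stationary policies use the steering rule of Blackwell [1956], with periodic restarts as in that literature.

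Our lower bound is related to finite-memory testing [Cover, 1969] and to the subexponential error of long tandems [Tay, Tsitsiklis, and Win, 2008]. Its volume argument is in the spirit of the potential method of Wang [2024] for deterministic approximate counting.

In fixed-budget identification, Nitinawarat, Atia, and Veeravalli [2013] find the open-loop exponent and bound the adaptive one. Komiyama, Tsuchiya, and Honda [2022] give an oracle bound and a many-batch characterization for bandits. For MDPs, Hu, Hu, and Zhou [2026] optimize the error exponent of a plug-in rule over stationary memoryless policies.

**Open question** *How much memory does a non-stationary policy need before it can control rare events better than every stationary finite-state policy, and what is the best exponent below that amount?*

## 3 Problem Statement

**Notations** Let $\chi$ be a set of $d$ states and $\mathbb I$ a finite set of actions. The initial state is fixed. Action $a$ in state $s$ produces an *edge* $e$ from a finite nonempty set $E(s,a)$, and the process moves to its target $e^+$. The sets $E(s,a)$ are disjoint, with union $E$ of size $m\ge2$. Structural zeros are missing edges. Parallel edges are allowed, so finite rewards and bandits are included.

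A *kernel* is a probability vector on each $E(s,a)$. We write $\mathcal Q$ for the kernels that are positive on $E$. A *rule* is a map $\chi\to\mathbb I$. The MDP is *irreducible* if the edges available under each rule form a strongly connected graph. Periodicity is allowed.

Let $\Delta$ be the probability simplex on $E$. We use $|\cdot|$ for the Euclidean norm and $\mathcal O^\varepsilon$ for the closed $\varepsilon$-neighborhood of $\mathcal O\subseteq\Delta$. For $\nu\in\Delta$, let $\bar\nu_{s,a}=\sum_{e\in E(s,a)}\nu_e$, and let $\partial\nu(s)$ be the mass entering $s$ minus the mass leaving $s$. The conditional entropy and the conditional divergence are

$$D(\nu)=-\sum_{s,a}\sum_{e\in E(s,a)}\nu_e\log\frac{\nu_e}{\bar\nu_{s,a}},\qquad I_Q(\nu)=-D(\nu)-\nu\cdot\log Q\ \ge0 .$$

The stationary occupation measures of $Q\in\mathcal Q$ form the nonempty polytope

$$\mathcal M(Q)=\{\nu\in\Delta:\ \partial\nu=0,\ I_Q(\nu)=0\}.$$

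Unless stated otherwise, $C$ denotes a constant that depends only on the graph and may change between occurrences.

**Definition 3.1.** A *policy with $K$ memory states* carries a variable $J_t\in\{1,\dots,K\}$, with $J_0=1$. In state $X_t$ it draws $a_t\sim\pi_t(\cdot\mid X_t,J_t)$, observes the edge $e_t$, and draws $J_{t+1}\sim\mu_t(\cdot\mid J_t,e_t)$. The class of these policies is $\Pi_K$. A policy is *stationary* if $\pi_t$ and $\mu_t$ do not depend on $t$. We call $Y_t=(X_t,J_t)$ the *configuration*.

Let $L_n\in\Delta$ be the empirical distribution of $e_0,\dots,e_{n-1}$. It takes at most $(n+1)^m$ values.

**Definition 3.2.** The *weight* of a sequence of edges and memory states is the product of its factors $\pi_t$ and $\mu_t$. The total weight of the length-$n$ sequences of type $\nu$ is $T_n^\pi(\nu)$.

For a deterministic policy, $T_n^\pi(\nu)$ counts trajectories. In general,

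$$\mathbb P^\pi_M(L_n=\nu)=T^\pi_n(\nu)\,e^{n\nu\cdot\log M},\qquad T_n^\pi(\nu)\le e^{nD(\nu)},\qquad 1\le\sum_\nu T_n^\pi(\nu)\le m^n. \tag{3.1}$$

The middle bound is the first identity applied to the empirical kernel of $\nu$. The last bounds hold because each step multiplies the total weight by a factor in $[1,m]$. The same facts hold from any starting time and configuration.

### 3.1 Goals

1. **Comparing policies.** Decide when the whole function $T_n^\pi$ can be matched from below by a stationary policy.
2. **Optimizing rare events.** Compute the exponential rate of $\min_{\pi\in\Pi_K}\mathbb P^\pi_M(L_n\in\mathcal O)$ when $K$ grows with $n$.

## 4 Theoretical Results

**Theorem 4.1** (Stationary domination)**.** *For every irreducible MDP there is a constant $C_1$, depending only on its graph, with the following property. Let $0<\varepsilon\le1/2$, and let $\pi\in\Pi_K$ with $K\le\varepsilon^{C_1}n$. Then there is a deterministic stationary policy $\sigma$ with at most $\varepsilon^{-C_1}$ memory states such that*

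$$\mathbb P^\sigma_M(L_n\in\mathcal O)\le e^{\varepsilon n(1+|\log M|)}\;\mathbb P^\pi_M(L_n\in\mathcal O^\varepsilon)\qquad\text{for all }M\in\mathcal Q\text{ and all }\mathcal O\subseteq\Delta .$$

**Remark 4.2.** Under $\sigma$ the configuration is a homogeneous Markov chain whose size does not grow with $n$. The irreducibility hypothesis cannot simply be deleted. In a deterministic two-state MDP with one irreversible action, a clock lets a policy take that action at time $n/2$. A deterministic stationary policy with bounded memory takes it in bounded time or never.

*Proof Sketch:* The details are in Appendices B and C.

**Step 1:** Fix finitely many kernels $Q_1,\dots,Q_r$, and run $\pi$ for $\ell$ steps from any configuration. We show that one final configuration has probability at least $\exp(-O(\sqrt{K\ell}))$ under *every* $Q_i$. The proof attaches a box in $\mathbb R^r$ to each configuration and tracks the volume of the union.

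**Step 2:** Cut time into blocks of length $\ell$, with $K\ll\ell\ll n$. Step 1 gives one sequence of boundary configurations that is compatible with every $Q_i$ at negligible cost. Blocks typical of different kernels can then be spliced freely. Hence $\frac1n\log T_n^\pi$ lies approximately above a concave function.

**Step 3:** Choose the $Q_i$ to be the tilted kernels of risk-sensitive control. The region below this concave function then satisfies Blackwell's half-space condition.

**Step 4:** Apply Blackwell's rule to the pair (type, logarithmic size of the type class), and restart it periodically. Convexity ensures that restarting loses nothing. □

The order of the memory bound is optimal.

**Proposition 4.3.** *There are a one-state MDP, a kernel $M$ and an event $\mathcal O$ such that:*

1. *every sequence of policies with $o(n)$ memory states has $\mathbb P_M(L_n\in\mathcal O)\ge2^{-n-o(n)}$;*
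2. *for even $n$, a policy with $n/2+1$ memory states has $\mathbb P_M(L_n\in\mathcal O^{1/40})=0$.*

### 4.1 Exact Exponents Below the Threshold

Fix $M\in\mathcal Q$. For continuous $f,g:\Delta\to\mathbb R$, define

$$\Psi(g)=\sup_{Q\in\mathcal Q}\ \min_{\nu\in\mathcal M(Q)}\{g(\nu)-I_M(\nu)\},\qquad U(f)=\inf\{\Psi(g):\ g\ge f,\ g\text{ convex and continuous}\}.$$

In $\Psi$, the environment announces the kernel it will imitate, and the controller replies with an occupation measure. The next theorem says that sublinear memory achieves this value for the best convex majorant of the objective, and no more.

**Theorem 4.4** (Optimal exponent with sublinear memory)**.** *Let the MDP be irreducible and let $f$ be Lipschitz. There are $c\in(0,1]$, depending only on the graph, and $C=C(M,f)$ such that for all $1\le K\le n$,*

$$U(f)-C(K/n)^c\ \le\ \min_{\pi\in\Pi_K}\frac1n\log\mathbb E^\pi_M\,e^{nf(L_n)}\ \le\ U(f)+CK^{-c}.$$

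*A deterministic stationary policy achieves the upper bound. If $K\to\infty$ and $K/n\to0$, the middle term converges to $U(f)$ for every continuous $f$.*

For nonempty $\mathcal O\subseteq\Delta$, put

$$\mathcal E(\mathcal O)=-\inf\{\Psi(g):\ g\text{ convex and continuous},\ g\ge0\text{ on }\mathcal O\}.$$

**Corollary 4.5.** *Let the MDP be irreducible, $K_n\to\infty$ and $K_n=o(n)$. Write $p_n(\mathcal O)=\min_{\pi\in\Pi_{K_n}}\mathbb P^\pi_M(L_n\in\mathcal O)$. For every $\delta>0$,*

$$\limsup_n\frac1n\log p_n(\mathcal O)\ \le\ -\mathcal E(\mathcal O)\ \le\ \liminf_n\frac1n\log p_n(\mathcal O^\delta).$$

## 5 Applications

### 5.1 Best-Policy Identification from Logged Data

Let $\Theta\subset\mathcal Q$ be a finite set of candidate kernels on an irreducible MDP. Each candidate has one correct answer, for example its optimal policy. Let $\mathcal P$ list the pairs of candidates with different answers, and assume it is nonempty.

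A logging policy in $\Pi_K$ collects $n$ transitions. An estimator with unlimited memory then reads the whole log. Let $\mathrm{err}_n(K)$ be the smallest achievable worst-case error probability, and define

$$E^\star=\sup_{\lambda\in[0,1]^{\mathcal P}}\ \inf_{Q\in\mathcal Q}\ \max_{\nu\in\mathcal M(Q)}\ \min_{(\theta,\theta')\in\mathcal P}\big\{\lambda_{\theta\theta'}I_\theta(\nu)+(1-\lambda_{\theta\theta'})I_{\theta'}(\nu)\big\}.$$

**Proposition 5.1.** *With $c$ as in Theorem 4.4 and $C=C(\Theta)$, for all $1\le K\le n$,*

$$E^\star-CK^{-c}\ \le\ -\frac1n\log\mathrm{err}_n(K)\ \le\ E^\star+C(K/n)^c .$$

*With no restriction on memory, the error exponent is at most $2E^\star$.*

The exponent can nearly double at either end of the sublinear range.

**Proposition 5.2.** *For every $L\ge1$ and $\rho\in(0,1/2)$ there are two identification problems, each with three Bernoulli arms, such that:*

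1. *in the first, policies in $\Pi_1$ have exponent at most $L/2$, while $E^\star\ge(1-2\rho)L-\log2$;*
2. *in the second, $E^\star\le L/2+\log2$, while a policy with $\lceil\rho n\rceil+1$ memory states has exponent at least $(1-2\rho)L-\log2$.*

Thus the factor $2$ is optimal. Moreover, no fixed $\rho>0$ allows the condition $K=o(n)$ to be replaced by $K\le\rho n$ for all problems.

### 5.2 Testing Without a Log

Suppose instead that the decision must be read from the final memory state. Consider i.i.d. samples from one of two distinct positive distributions on a finite alphabet. Let $\mathrm{err}'_n(K)$ be the optimal worst-case error of a time-varying randomized test with $K$ states.

**Proposition 5.3.** *There are $c',C'>0$, depending on the two distributions, such that $\mathrm{err}'_n(K)\ge e^{-C'\sqrt{Kn}}$ for all $n,K\ge1$, and $\mathrm{err}'_n(K)\le e^{-c'\sqrt{Kn}}$ whenever $C'\log(n+1)\le K\le n$.*

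## 6 Conclusion

For making events rare in an irreducible MDP, stationary finite-state policies do as well as all non-stationary policies with sublinear memory. Their common optimal exponent has a single-letter formula, and linear memory can exceed it.

**Limitations and Future Outlook.** We have not optimized $c$ or $C_1$. The lower-bound Lemmas B.1 and B.2 hold in every finite MDP, but the matching construction uses irreducibility. We do not determine the exponent for general multichain models, or for memory $n^\alpha$ with $\alpha\ge1$.

## A Proofs of the Applications

By (3.1), adding the linear function $\nu\cdot\log M$ to $f$ and $g$ puts Theorem 4.4 in an equivalent *counting form*. It states that

$$\min_{\pi\in\Pi_K}\frac1n\log\sum_\nu T_n^\pi(\nu)e^{nf(\nu)}\ -\inf_{g\ge f\text{ convex}}\Psi_0(g)\ \in\ \big[-C(K/n)^c,\ CK^{-c}\big], \tag{A.1}$$

where $g$ is continuous and $\Psi_0(g)=\sup_{Q\in\mathcal Q}\min_{\mathcal M(Q)}(g+D)$.

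### A.1 Proof of Proposition 5.1

Let

$$f(\nu)=\max_{(\theta,\theta')\in\mathcal P}\min\{\nu\cdot\log\theta,\ \nu\cdot\log\theta'\},\qquad S^\pi=\sum_\nu T_n^\pi(\nu)e^{nf(\nu)} .$$

For a pair in $\mathcal P$, let $A_{\theta\theta'}$ be the sum over trajectories of the smaller of their two probabilities. Any estimator errs with probability at least $A_{\theta\theta'}/2$ under one member of the pair. Maximum likelihood errs with probability at most $\sum_{\mathcal P}A_{\theta\theta'}$. Since $\max_{\mathcal P}A_{\theta\theta'}\le S^\pi\le\sum_{\mathcal P}A_{\theta\theta'}$, the optimal error under $\pi$ is within a factor $2|\mathcal P|$ of $S^\pi$.

Each function

$$g_\lambda(\nu)=\max_{\mathcal P}\ \nu\cdot\big(\lambda_{\theta\theta'}\log\theta+(1-\lambda_{\theta\theta'})\log\theta'\big)$$

is a convex majorant of $f$. Conversely, if $g\ge f$ is convex, then for every pair

$$\min_\nu\max_{\lambda\in[0,1]}\big\{g(\nu)-\nu\cdot(\lambda\log\theta+(1-\lambda)\log\theta')\big\}\ge0 .$$

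The minimax theorem gives $g\ge g_\lambda$ for some $\lambda\in[0,1]^{\mathcal P}$. So the infimum in (A.1) equals $\inf_\lambda\Psi_0(g_\lambda)=-E^\star$. This proves the first claim.

Now take arbitrary policies $\pi^n$ and fix $Q\in\mathcal Q$. Some type $\nu_n$ has probability at least $(n+1)^{-m}$ under $Q$. By (3.1), $I_Q(\nu_n)\to0$ and $\frac1n\log T^{\pi^n}_n(\nu_n)=D(\nu_n)+o(1)$. All limit points of $\nu_n$ lie in $\mathcal M(Q)$. Hence

$$\limsup_n\Big(-\frac1n\log S^{\pi^n}\Big)\le\max_{\nu\in\mathcal M(Q)}\min_{\mathcal P}\max\{I_\theta(\nu),I_{\theta'}(\nu)\}.$$

Bound the inner maximum by the sum, and take the infimum over $Q$. Comparison with $\lambda\equiv1/2$ gives the bound $2E^\star$. □

### A.2 Proof of Proposition 5.2

Put $\kappa=1-e^{-L}$, and let $\delta>0$ be sufficiently small in terms of $L$ and $\rho$. A candidate lists the success probabilities of arms $0,1,2$.

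| Answer 0 | Answer 1 |
|---|---|
| $\alpha=(\delta,\delta,\delta)$ | $\alpha'=(\delta,\kappa,\delta)$ |
| $\beta=(1-\delta,\delta,\kappa)$ | $\beta'=(1-\delta,\delta,\delta)$ |
| $\theta=(1/2,\delta,\kappa)$ | $\theta'=(1/2,\kappa,\delta)$ |

An element of $\mathcal M(Q)$ is specified by arbitrary arm frequencies $w_0,w_1,w_2$.

**Part 1.** Use only the first two rows. A policy in $\Pi_1$ chooses arms independently of the outcomes. One of arms $1,2$ is therefore pulled at most $n/2$ times with probability at least $1/2$. Consider the row whose two candidates differ only in that arm. Restricting to trajectories on which that arm always fails shows that this pair has $A\ge e^{-Ln/2}/2$. So the exponent is at most $L/2$.

To bound $E^\star$, give weight $\rho$ to $\alpha$ in $(\alpha,\alpha')$ and to $\beta'$ in $(\beta,\beta')$. Use equal weights in the other two pairs. Given $Q=(q_0,q_1,q_2)$ with $q_0\le1/2$, take $w_0=\rho$ and $w_1=1-\rho$. Then $I_\beta$ and $I_{\beta'}$ are at least $\rho(\frac12\log\frac1\delta-\log2)$. So every pair containing $\beta$ or $\beta'$ contributes at least $L$. The remaining pair contributes at least

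$$(1-\rho)\big[\rho q_1\log\tfrac1\delta+(1-\rho)(1-q_1)L-\log2\big]\ \ge\ (1-2\rho)L-\log2 .$$

The case $q_0>1/2$ is symmetric, using arm $2$.

**Part 2.** Use all three rows. For $Q=\alpha$ or $Q=\beta'$, every element of $\mathcal M(Q)$ satisfies

$$I_\theta\le\log2+Lw_2,\qquad I_{\theta'}\le\log2+Lw_1 .$$

Suppose $\lambda_{\theta\theta'}\ge1/2$, and take $Q=\alpha$. If $w_1\le1/2$, the pair $(\alpha,\alpha')$ contributes at most $Lw_1\le L/2$. If $w_1>1/2$, the pair $(\theta,\theta')$ contributes at most $\log2+L/2$. When $\lambda_{\theta\theta'}<1/2$, take $Q=\beta'$ and argue symmetrically. Thus $E^\star\le L/2+\log2$.

For the linear-memory policy, pull arm $0$ for $\lceil\rho n\rceil$ steps and count successes. Afterwards pull arm $1$ if at most half were successes, and arm $2$ otherwise. Except with probability at most $(2\sqrt\delta)^{\rho n}$, the first row selects arm $1$ and the second selects arm $2$. Outside this event, in all three rows, the answer is $1$ exactly when the selected arm is arm $1$ with mean $\kappa$ or arm $2$ with mean $\delta$.

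Declare the mean to be $\kappa$ if the selected arm yields more than $\rho n$ successes. The two error probabilities are at most $2^n\delta^{\rho n}$ and $2^ne^{-L((1-2\rho)n-1)}$. For small $\delta$, this gives the stated exponent. □

### A.3 Proof of Proposition 5.3

The lower bound follows from (B.1) with $r=2$, since the worst-case error is at least half the left side of (B.1).

For the upper bound, put $k=\lfloor K/4\rfloor-1$ and $N=\lfloor\sqrt{n/k}\rfloor$. Split the first $kN^2$ samples into $N$ groups of $N$ blocks of length $k$. Each block votes by counting a symbol whose probability differs under the two hypotheses. By Hoeffding's inequality, a vote is wrong with probability at most $e^{-c_0k}$ for some $c_0>0$.

Accept the first hypothesis if every group contains a vote for it. This needs a counter and two flags, so at most $4(k+1)\le K$ states. The two errors are at most $Ne^{-c_0kN}$ and $(Ne^{-c_0k})^N$. Both are at most $e^{-c_0kN/2}$ once $c_0k\ge2\log N$, which holds for large $C'$. □

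## B Technical Lemmas

Lemmas B.1 and B.2 do not assume irreducibility.

**Lemma B.1** (A common final configuration)**.** *Let $Q_1,\dots,Q_r$, $r\ge2$, be kernels with all entries at least $e^{-\gamma}$. Run a policy in $\Pi_K$ for $\ell$ steps from any time and configuration, and let $P_i$ be the law of the final configuration under $Q_i$. Then*

$$\sum_y\min_iP_i(y)\ \ge\ \exp\big(-r\gamma\sqrt{dK\ell}\big). \tag{B.1}$$

*Proof.* Partition the configurations into sets $B_1,\dots,B_r$ according to an index that minimizes $P_i(y)$. The left side of (B.1) is $\sum_iP_i(B_i)$.

Keep the partition fixed. The sum is affine in each distribution $\pi_t(\cdot\mid s,j)$ and $\mu_t(\cdot\mid j,e)$ separately, because each time index occurs once along a trajectory. It is therefore minimized by a deterministic policy, and it suffices to bound it for such a policy.

Number the steps from $0$, let $y_0$ be the starting configuration, and set

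$$\varphi_i(t,y)=-\log\mathbb P_{Q_i}(Y_\ell\in B_i\mid Y_t=y)\in[0,\infty].$$

Here the probability refers to the process started from $y$ at time $t$. Let $y^e$ be the successor of $y$ when edge $e$ occurs. Then

$$e^{-\varphi_i(t,y)}=\sum_eQ_{i,e}\,e^{-\varphi_i(t+1,y^e)},$$

where $e$ ranges over the edges of the chosen action. This has two consequences.

- (a) Every successor satisfies $\varphi_j(t+1,y^e)\ge\varphi_j(t,y)-\gamma$ for all $j$.
- (b) For each $i$, some successor satisfies $\varphi_i(t+1,y^e)\ge\varphi_i(t,y)$.

Suppose $0<h<\infty$ and $h\le\min_i\varphi_i(0,y_0)$. Define

$$\Omega_t=\bigcup_y\ \prod_{i=1}^r\big[0,\ \min\{h,\varphi_i(t,y)\}\big]\ \subseteq[0,h]^r .$$

The volume of $\Omega_0$ is $h^r$. The volume of $\Omega_\ell$ is zero, because each $y$ lies in some $B_i$ and then $\varphi_i(\ell,y)=0$.

Consider a point in the box of $y$ at time $t$. Suppose all its coordinates, except possibly the $i$-th, are at least $\gamma$ below their upper endpoints. By (a), the point lies in the box of the successor given by (b) for this $i$.

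So every point of the box that is missing from $\Omega_{t+1}$ has two coordinates within $\gamma$ of their upper endpoints. These points have volume at most $\binom r2\gamma^2h^{r-2}$. Summing over $dK$ boxes and $\ell$ steps gives

$$h^r\le dK\ell\binom r2\gamma^2h^{r-2}.$$

Hence $h\le r\gamma\sqrt{dK\ell}$. It follows that $\varphi_i(0,y_0)\le r\gamma\sqrt{dK\ell}$ for some $i$, which proves (B.1). □

**Lemma B.2** (Splicing)**.** *Let $Q_1,\dots,Q_r$ be as in Lemma B.1, with $\gamma\ge1$. Let $\pi\in\Pi_K$, $K\le n$ and $\tau=(K/n)^{1/4}$. There are points $(\nu_i,\eta_i)\in\Delta\times[0,\log m]$, $1\le i\le r$, such that:*

1. *$\eta_i+\nu_i\cdot\log Q_i\ge-Cr\gamma\tau$ and $\|\partial\nu_i\|_1\le2\tau$;*
2. *for every $(\nu,\eta)$ in their convex hull, there is a type $\nu'$ with $|\nu'-\nu|\le C\tau$ and $\frac1n\log T_n^\pi(\nu')\ge\eta-Cr\gamma\tau$.*

*Proof.* Let $\ell=\lceil\sqrt{Kn}\rceil$ and $B=\lfloor n/\ell\rfloor\ge1$. Then $\sqrt{K/\ell}\le\tau$, $\ell/n\le2\tau^2$ and $B^{-1/2}\le2\tau$.

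Starting from the initial configuration $y_0$, apply Lemma B.1 to $B$ successive blocks of length $\ell$. In block $b$, choose $y_b$ to maximize the summand in (B.1). Under each $Q_i$, the block leads from $y_{b-1}$ to $y_b$ with probability at least $(dK)^{-1}e^{-r\gamma\sqrt{dK\ell}}$.

Some block type $\nu_{b,i}$ carries at least a fraction $(\ell+1)^{-m}$ of this probability. Let $e^{\ell\tilde\eta_{b,i}}$ be the total weight of the sequences in block $b$ that lead from $y_{b-1}$ to $y_b$ with that type. Since $\log(dK)+m\log(\ell+1)\le C\sqrt{K\ell}$, we obtain

$$\tilde\eta_{b,i}+\nu_{b,i}\cdot\log Q_i\ge-Cr\gamma\tau .$$

In particular, $-Cr\gamma\tau\le\tilde\eta_{b,i}\le\log m$. Put $\eta_{b,i}=\max\{\tilde\eta_{b,i},0\}$, and let $(\nu_i,\eta_i)$ be the average of $(\nu_{b,i},\eta_{b,i})$ over $b$. Part 1 follows, because the type of a path of length $\ell$ has $\|\partial\nu\|_1\le2/\ell\le2\tau$.

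For part 2, write $(\nu,\eta)=\sum_i\lambda_i(\nu_i,\eta_i)$. Draw $i_1,\dots,i_B$ independently from $\lambda$. The average of $(\nu_{b,i_b},\eta_{b,i_b})$ has mean $(\nu,\eta)$ and variance at most $C/B$. Fix a choice for which it is within $C\tau$ of its mean.

The chosen blocks have matching boundary configurations. Their concatenations therefore have total weight $\exp(\ell\sum_b\tilde\eta_{b,i_b})\ge\exp(n(\eta-Cr\gamma\tau))$. Extending them to length $n$ does not decrease the total weight, and it moves their types by at most $2\ell/n$. One final type carries at least a fraction $(n+1)^{-m}\ge e^{-Cn\tau}$ of that weight. □

The next lemma is standard risk-sensitive control [Howard and Matheson, 1972]. We include the proof to track constants. For $p\in\mathbb R^E$ and a rule $\sigma$, let $A_{\sigma,p}(s,s')$ be the sum of $e^{p_e}$ over the edges $e\in E(s,\sigma(s))$ with $e^+=s'$. Let $H(p)$ be the minimum over rules of the log spectral radius of $A_{\sigma,p}$, and let $\sigma_p$ be a minimizer. By monotonicity of the spectral radius, $H$ is $1$-Lipschitz.

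**Lemma B.3.** *Let the MDP be irreducible. For each $p$ there is $Q^p\in\mathcal Q$, with entries at least $e^{-C(1+|p|)}$, such that:*

1. *$p\cdot\nu-\nu\cdot\log Q^p\ge H(p)-C(1+|p|)\|\partial\nu\|_1$ for all $\nu\in\Delta$;*
2. *from any state, the number of length-$b$ paths of $\sigma_p$ with type $\nu$ is at most $\exp\{b(H(p)-p\cdot\nu)+C(1+|p|)\}$;*
3. *$\min_{\nu\in\mathcal M(Q)}\{D(\nu)+p\cdot\nu\}\le H(p)$ for all $Q\in\mathcal Q$.*

*Proof.* Let $e^u$ be a positive right Perron vector of $A_{\sigma_p,p}$, and put $Z_{s,a}=\sum_{e\in E(s,a)}e^{p_e+u(e^+)}$. Then

$$\log Z_{s,a}\ge H(p)+u(s),\qquad\text{with equality for }a=\sigma_p(s). \tag{B.2}$$

Indeed, if the inequality failed at $(s,a)$, changing $\sigma_p(s)$ to $a$ would give an irreducible matrix with smaller spectral radius.

Along an edge of $\sigma_p$, the equality gives $u(e^+)\le u(s)+2|p|+\log m$. By irreducibility, $\max u-\min u\le C(1+|p|)$.

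Set $Q^p_e=e^{p_e+u(e^+)}/Z_{s,a}$. Its entries have the stated lower bound. By (B.2), $\log Q_e^p\le p_e+u(e^+)-u(s)-H(p)$, and averaging against $\nu$ gives part 1. Iterating the eigenvector equation $b$ times gives part 2.

For part 3, let $\nu$ be the stationary edge law of $Q$ under $\sigma_p$. Jensen's inequality gives

$$\sum_{e\in E(s,\sigma_p(s))}Q_e\big(p_e+u(e^+)-\log Q_e\big)\le H(p)+u(s).$$

Average over the stationary law of $s$. The terms involving $u$ cancel. □

Call a compact convex set $\mathcal C\subseteq\Delta\times[0,\log m]$ *$\varepsilon$-feasible* if

$$\max_{(\nu,\eta)\in\mathcal C}\{\eta+p\cdot\nu\}\ge H(p)-\varepsilon\qquad\text{for all }|p|\le1/\varepsilon .$$

**Lemma B.4** (Stationary realization)**.** *Let the MDP be irreducible, $0<\varepsilon\le1/2$, and let $\mathcal C$ be $\varepsilon$-feasible. There is a deterministic stationary policy $\sigma$ with at most $\varepsilon^{-C}$ memory states and the following property. If $n\ge\varepsilon^{-5}$ and $T_n^\sigma(\nu)>0$, then some $(\nu',\eta')\in\mathcal C$ satisfies*

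$$|\nu-\nu'|\le C\varepsilon,\qquad\frac1n\log T_n^\sigma(\nu)\le\eta'+C\varepsilon .$$

*Proof.* Let $b=\lceil\varepsilon^{-2}\rceil$. A *round* consists of $b$ steps under one rule, and an *epoch* consists of $b$ rounds. Suppose a round has type $\nu$, and let $N$ be the number of paths with the same starting state, rule and type. The *score* of the round is $z=(\nu,\eta)$, where $\eta=\lceil\log N\rceil/b$. Scores are bounded by $C$.

*Half-spaces.* Let $v=(q,\lambda)$ be a unit vector with $\lambda\ge0$. Put $\lambda'=\max\{\lambda,\varepsilon\}$ and $p=q/\lambda'$. By Lemma B.3(2) and feasibility, every score under $\sigma_p$ satisfies

$$\eta+p\cdot\nu\le\max_{(\nu',\eta')\in\mathcal C}\{\eta'+p\cdot\nu'\}+C\varepsilon .$$

Multiply by $\lambda'$, and then replace $\lambda'$ by $\lambda$ at cost $C\varepsilon$. This gives

$$v\cdot z\le\max_{z'\in\mathcal C}v\cdot z'+C\varepsilon . \tag{B.3}$$

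*The policy.* Let $\mathcal C^-=\mathcal C+\{0\}\times(-\infty,0]$. Let $S_j$ be the sum of the first $j$ scores of the current epoch. Let $\xi_j$ be the point of $j\mathcal C^-$ nearest to $S_j$, and put $\delta_j=|S_j-\xi_j|$.

If $\delta_j>0$, take $v=(S_j-\xi_j)/\delta_j$. Its last coordinate is nonnegative because $\mathcal C^-$ extends downward. If $\delta_j=0$, take $v=(0,1)$. In the next round, play the rule that gives (B.3).

Let $z'$ attain the maximum in (B.3). By convexity, $\xi_j+z'\in(j+1)\mathcal C^-$. Therefore

$$\delta_{j+1}^2\le|\delta_jv+z-z'|^2\le(\delta_j+C\varepsilon)^2+C .$$

Induction gives $\delta_j\le C\varepsilon j+\sqrt{Cj}$. So the mean score of every epoch is within $C\varepsilon$ of $\mathcal C^-$.

The policy stores its position in the epoch, the integer vector $bS_j$, and the starting state and edge counts of the current round. It resets after each epoch. It is thus deterministic and stationary, with at most $\varepsilon^{-C}$ memory states.

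*Counting.* We have $b^2\le n$ and $b^2/n\le2\varepsilon$. Define the *signature* of a trajectory to be the list of types and final states of the rounds in its complete epochs. There are at most $(d(b+1)^m)^{n/b}\le e^{C\varepsilon n}$ signatures.

A signature determines the rules and scores of these rounds. By convexity, its mean score $(\hat\nu,\hat\eta)$ is within $C\varepsilon$ of $\mathcal C^-$. At most $e^{n\hat\eta}m^{b^2}$ trajectories have that signature, and their types are within $2b^2/n$ of $\hat\nu$. Apply this to the signature that contains the most trajectories of type $\nu$. □

## C Proofs of Theorem 4.1 and Proposition 4.3

**Lemma C.1.** *For an irreducible MDP there is $C_0\ge5$, depending only on the graph, with the following property. Let $0<\varepsilon\le1/2$ and $\pi\in\Pi_K$ with $K\le\varepsilon^{C_0}n$. There is an $\varepsilon$-feasible set $\mathcal C$ such that, for each $(\nu,\eta)\in\mathcal C$, some type $\nu'$ satisfies*

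$$|\nu'-\nu|\le\varepsilon,\qquad\frac1n\log T_n^\pi(\nu')\ge\eta-\varepsilon .$$

*Proof.* Take an $\varepsilon/4$-net $p_1,\dots,p_r$ of the ball of radius $1/\varepsilon$, with $r\le(C/\varepsilon^2)^m$. Apply Lemma B.2 to $Q_i=Q^{p_i}$ with $\gamma=C/\varepsilon$. Let $\mathcal C$ be the convex hull of the resulting points. Lemmas B.2(1) and B.3(1) give

$$\eta_i+p_i\cdot\nu_i\ge H(p_i)-Cr\gamma\tau .$$

Since $\tau\le\varepsilon^{C_0/4}$, a large $C_0$ makes this error and both errors in Lemma B.2(2) at most $\varepsilon/2$. Feasibility follows because $H(p)$ and $p\cdot\nu_i$ are $1$-Lipschitz in $p$. □

### C.1 Proof of Theorem 4.1

Take $\mathcal C$ from Lemma C.1 and $\sigma$ from Lemma B.4. The latter applies because $n\ge\varepsilon^{-C_0}$. Together the lemmas show that every type $\nu$ with $T_n^\sigma(\nu)>0$ has a companion $\nu''$ with

$$|\nu-\nu''|\le C\varepsilon,\qquad T_n^\sigma(\nu)\le e^{C\varepsilon n}\,T_n^\pi(\nu'').$$

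For $\nu\in\mathcal O$ and $M\in\mathcal Q$, equation (3.1) then gives

$$\mathbb P^\sigma_M(L_n=\nu)\le e^{C\varepsilon n(1+|\log M|)}\,\mathbb P^\pi_M(L_n\in\mathcal O^{C\varepsilon}).$$

Sum over at most $(n+1)^m\le e^{C\varepsilon n}$ types. Finally replace $\varepsilon$ by $\varepsilon/C$. Since $\varepsilon\le1/2$, the constant factors can be absorbed into the power $C_1$. □

### C.2 Proof of Proposition 4.3

There is one state and there are three actions. One tosses a coin, with edges $\mathsf H,\mathsf T$. The other two have single edges $\mathsf h,\mathsf t$. Under $M$ the coin is fair. Define

$$G_1=\{\nu:\ \nu_{\mathsf h}=\nu_{\mathsf H}+\nu_{\mathsf T}=\tfrac12,\ \nu_{\mathsf H}\ge\tfrac14\},\qquad G_2=\{\nu:\ \nu_{\mathsf t}=\nu_{\mathsf H}+\nu_{\mathsf T}=\tfrac12,\ \nu_{\mathsf H}\le\tfrac14\},$$

and let $\mathcal O$ be the set of points at distance at least $1/20$ from $G_1\cup G_2$.

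For part 2, toss the coin $n/2$ times and count heads. Then repeat $\mathsf h$ if heads are in the majority, and $\mathsf t$ otherwise. The type always lies in $G_1\cup G_2$.

For part 1, apply Lemma B.2 with head probabilities $9/10$ and $1/10$. Its two parts, together with $T_n^\pi\le e^{nD}$ and continuity of $D$, imply $I_{Q_i}(\nu_i)\to0$. Thus $\nu_{1,\mathsf H}-9\nu_{1,\mathsf T}\to0$. On $G_2$ this linear form is at most $-2$. So eventually $\nu_1$ is more than $1/10$ from $G_2$, and likewise $\nu_2$ is more than $1/10$ from $G_1$.

The open $1/10$-neighborhoods of $G_1$ and $G_2$ are disjoint, and neither contains the segment $[\nu_1,\nu_2]$. By connectedness, some point of the segment lies outside both. Lemma B.2(2) gives a type in $\mathcal O$ with weight at least $e^{-o(n)}$. Its probability is at least $2^{-n-o(n)}$. □

## D Proofs of Theorem 4.4 and Corollary 4.5

We prove the counting form (A.1). Let $R\ge1$ be a Lipschitz constant of $f$. Both terms in (A.1) are bounded in terms of $f$ and $m$. So it suffices to treat the cases in which the parameter $\varepsilon$ below is at most $\min\{1/2,1/R\}$.

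**Upper bound.** Let $g\ge f$ be convex and continuous. Let $\mathcal C$ be the convex hull of the compact set

$$\{(\nu,D(\nu)):\ g(\nu)+D(\nu)\le\Psi_0(g)\}.$$

By the definition of $\Psi_0$, for each $p$ this set contains a point with $\nu\in\mathcal M(Q^p)$. At that point, Lemma B.3(1) gives $D(\nu)+p\cdot\nu\ge H(p)$. So $\mathcal C$ is $\varepsilon$-feasible for every $\varepsilon$. Convexity of $g$ gives

$$f(\nu)+\eta\le g(\nu)+\eta\le\Psi_0(g)\qquad\text{on }\mathcal C .$$

Apply Lemma B.4 with $\varepsilon=K^{-c}$. For $c$ small in terms of the graph, the policy has at most $K$ memory states and $n\ge K\ge\varepsilon^{-5}$. Summing over types,

$$\frac1n\log\sum_\nu T_n^\sigma(\nu)e^{nf(\nu)}\le\Psi_0(g)+CR\varepsilon .$$

The constant does not depend on $g$. Choose $g$ with $\Psi_0(g)$ within $\varepsilon$ of the infimum.

**Lower bound.** Given $\pi\in\Pi_K$, take $\mathcal C$ from Lemma C.1 with $\varepsilon=(K/n)^{1/C_0}$. Let $w=\max_{\mathcal C}\{f(\nu)+\eta\}$. The lemma gives

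$$\frac1n\log\sum_\nu T_n^\pi(\nu)e^{nf(\nu)}\ge w-(1+R)\varepsilon . \tag{D.1}$$

Define

$$g(\nu)=w+\min_{(\nu',\eta')\in\mathcal C}\{R|\nu-\nu'|-\eta'\}.$$

This function is continuous and convex. It dominates $f$ because $f$ is $R$-Lipschitz.

Fix $Q\in\mathcal Q$. On $\mathcal M(Q)$ the function $D(\nu)=-\nu\cdot\log Q$ is linear. Write $R|\nu-\nu'|=\max_{|p|\le R}p\cdot(\nu-\nu')$ and apply the minimax theorem:

$$\min_{\mathcal M(Q)}(g+D)=w+\max_{|p|\le R}\Big[\min_{\nu\in\mathcal M(Q)}\{D(\nu)+p\cdot\nu\}-\max_{(\nu',\eta')\in\mathcal C}\{\eta'+p\cdot\nu'\}\Big].$$

By Lemma B.3(3) and feasibility, the bracket is at most $\varepsilon$. Hence $\Psi_0(g)\le w+\varepsilon$. Together with (D.1), this proves the lower bound for any $c\le1/C_0$.

Both terms in (A.1) are $1$-Lipschitz in $f$ for the supremum norm. The limit for continuous $f$ follows by uniform approximation. □

### D.1 Proof of Corollary 4.5

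If $g$ is convex, continuous and nonnegative on $\mathcal O$, then $\mathbb 1_{\mathcal O}\le e^{ng}$ and $U(g)=\Psi(g)$. Theorem 4.4 gives the first inequality.

For the second, assume $\mathcal E(\mathcal O)<\infty$, since otherwise there is nothing to prove. Choose $\lambda>0$ with $\lambda\delta>\mathcal E(\mathcal O)$, and let $f=-\lambda\,\mathrm{dist}(\cdot,\mathcal O)$. Every majorant of $f$ is nonnegative on $\mathcal O$, so $U(f)\ge-\mathcal E(\mathcal O)$. Since $e^{nf}\le\mathbb 1_{\mathcal O^\delta}+e^{-n\lambda\delta}$, Theorem 4.4 gives

$$p_n(\mathcal O^\delta)\ge e^{-n\mathcal E(\mathcal O)-o(n)}-e^{-n\lambda\delta}.$$

The second term is negligible by the choice of $\lambda$. □
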